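# The Wishart slope as a lower bound for complex Gaussian supercharges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral form factor of the Wishart-Laguerre unitary ensemble (LUE) decays as $1/t$, and this slow decay has been proposed as a signature of supersymmetric chaos. We prove that it is a lower bound for every finite-dimensional system whose nilpotent supercharge is linear in complex Gaussian couplings and whose secondary index $\mathcal I=|\mathrm{Tr}(-1)^FF|$ is nonzero. The covariance is arbitrary, so the interactions may be few-body. If $K$ is the mean norm of the supercharge, the averaged form factor reaches $(1-\delta)^2\,16\,\mathcal I^2/(\pi K^2t)$ somewhere in each time window of an explicit width, up to an explicit cutoff time. The LUE attains the constant. A weaker bound holds with no cutoff. It shows that for any centered $L\times L$ complex Gaussian matrix $A$, the frame potentials of $e^{-itA^\dagger A}$ cannot settle at their Haar values before $K^2t\sim\sqrt L/\log^2L$. For the $\mathcal N=2$ SYK model with fixed odd $q\ge3$ and large odd $N$, we obtain $\langle Z(\beta)\rangle\ge c\,e^{S_0}/\sqrt\beta$ for $1\le\beta\le N^{q-1}$ in the sector whose Witten index vanishes. Models with real couplings are not covered.

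## 1 Introduction

The spectral form factor of a chaotic system typically begins with a decaying slope, passes through a dip, and then rises along a ramp to a plateau [3]. The ramp and plateau are regarded as universal, while the slope is usually taken to depend on the model. The slope nevertheless controls how soon time evolution can look Haar-random, as measured by the frame potential [4].

Hunter-Jones and Liu [1] observed that supersymmetry changes the slope. For the $L\times L$ LUE they found the decay $L^2/(\pi t)$, in place of the $L^2/t^3$ of the Gaussian unitary ensemble (GUE). They argued that this hides the dip and prevents the formation of a unitary design. The same power follows from the super-Schwarzian description of the supersymmetric Sachdev-Ye-Kitaev (SYK) model [2, 5]. They asked which of these features belong to all supersymmetric chaotic systems.

Neither calculation settles this. The first uses an ensemble with $L^2$ independent couplings and full unitary invariance, and the second assumes an effective theory. A few-body Hamiltonian has only polylogarithmically many couplings, and it is not clear why these should force any particular behavior at late times.

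Here we show that they do, provided that the supercharge is linear in complex Gaussian couplings and a secondary index is nonzero. In this class the LUE is extremal: at a given bandwidth and index, no model sustains a faster decay, even by a constant factor. This holds window by window, up to a time that we determine up to logarithmic factors.

The proof compares two estimates of how fast low-energy states move when the couplings are varied. An exact sum rule says that they must move at a rate fixed by the index. On the other hand, a function of the supercharge at resolution $\eta$ is nearly a polynomial of degree about $K/\eta$ in the couplings, which limits the rate per state. There must therefore be at least of order $\mathcal I\eta/K$ such states.

In Section 2 we define the models, state the general bounds and discuss earlier work. In Section 3 we prove the bounds. In Section 4 we apply them to frame potentials, and in Section 5 to two supersymmetric SYK models at fixed interaction order. We conclude in Section 6. Appendix A contains two norm estimates.

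## 2 Setup and overview

### 2.1 Complex Gaussian supercharges

Let $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_R$, with $R\ge1$, be a Hilbert space of finite dimension $d$, and let $F$ equal $k$ on $\mathcal H_k$. A *complex Gaussian supercharge* is a finite sum
$$
Q=\sum_I z_IQ_I,\qquad [F,Q_I]=Q_I,\qquad \{Q_I,Q_J\}=0\quad\text{for all }I,J.\tag{2.1}
$$
The $Q_I$ are fixed operators, and $z_I=(g_I+ig_I')/\sqrt2$ with $g_I,g_I'$ independent standard real Gaussians. The Hermitian supercharge and the Hamiltonian are
$$
D=Q+Q^\dagger,\qquad H=D^2=\{Q,Q^\dagger\}.
$$
Since $Q^2=0$, we have $\|D\|=\|Q\|$.

The simplest case is $R=1$ with $\dim\mathcal H_0=\dim\mathcal H_1=L$, which we call the *LUE class*. Anticommutation is then automatic. The supercharge is a centered, circularly symmetric Gaussian $L\times L$ matrix $A$ with arbitrary covariance, and $H=A^\dagger A\oplus AA^\dagger$. Independent entries of variance $1/L$ give the LUE itself. Larger $R$ includes the $\mathcal N=2$ SYK model.

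We write $\langle\cdot\rangle$ for the average over couplings. Our bounds involve three numbers:
$$
\mathcal I=\big|\mathrm{Tr}(-1)^FF\big|,\qquad K\ge\big\langle\|Q\|\big\rangle,\qquad \sigma=\max_{\sum|z_I|^2=1}\Big\|\sum_Iz_IQ_I\Big\|.
$$
We call $\mathcal I$ the secondary index and **assume throughout that $\mathcal I\neq0$**. It depends only on the dimensions of the $\mathcal H_k$, and equals $L$ in the LUE class. The number $K$ is any upper bound on the mean norm. The fluctuations of $\|Q\|$ are at most of order $\sigma$. Some matrix element of $Q$ between unit vectors has variance $\sigma^2$, so $\sigma\le2K$.

We also need the slowly varying factor
$$
\Lambda(\beta)=R+\log(d/\mathcal I)+\log(1+K^2\beta).
$$
In the LUE class, $\Lambda=1+\log(2+2K^2\beta)$ is independent of $L$. In general, $\mathcal I\le Rd$ gives
$$
\Lambda\ge\max(1,R/2),\qquad 1+K^2\beta\le e^{\Lambda},\qquad d\,(1+K^2\beta)\le\mathcal I e^{\Lambda}.\tag{2.2}
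$$

### 2.2 Spectral form factor

Let $\mathcal Z(\beta)=\langle\mathrm{Tr}\,e^{-\beta H}\rangle$. The slope is $|\mathcal Z(it)|^2$, and it is a lower bound for the full form factor $\langle|\mathrm{Tr}\,e^{-itH}|^2\rangle$. Our first result holds at every temperature.

**Theorem 1.** *There is an absolute constant $c>0$ such that every complex Gaussian supercharge with $\mathcal I\ne0$ satisfies, for all $\beta>0$ and with $\Lambda=\Lambda(\beta)$,*
$$
\mathcal Z(\beta)\ge\frac{c\,\mathcal I}{\Lambda+K\sqrt{\Lambda\beta}+\sigma^2\Lambda\beta}.
$$

The main result gives the slope with its sharp constant.

**Theorem 2.** *For each $0<\delta\le1/2$ there is a constant $C_\delta$ with the following property. Take a complex Gaussian supercharge with $\mathcal I\neq0$ and a time $T$ such that, with $\Lambda=\Lambda(T)$,*
$$
K^2T\ge1\qquad\text{and}\qquad C_\delta\,\sigma^4\Lambda^4\,T\le K^2.
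$$
*Then there is a time $t\in[T,\,C_\delta\Lambda^3T]$ at which*
$$
|\mathcal Z(it)|\ge(1-\delta)\frac{4\,\mathcal I}{K\sqrt{\pi t}}.
$$

If we give up the constant, no upper limit on the time is needed.

**Corollary 3.** *There is an absolute constant $c>0$ such that the following hold for every complex Gaussian supercharge with $\mathcal I\ne0$.*

*(a) If $K^2T\ge1$ and $\Lambda=\Lambda(T)$, there is a time $t\in[T,16\Lambda^2T]$ with*
$$
|\mathcal Z(it)|\ge\frac{c\,\mathcal I}{K\Lambda\sqrt T+\sigma^2\Lambda^2T}.
$$

*(b) If $0<E\le K^2$ and $\Lambda=\Lambda(1/E)$, the mean number of eigenvalues of $H$ in $[0,E]$ is at least*
$$
c\,\mathcal I\,\min\Big(\frac{\sqrt E}{K\Lambda},\ \frac{E}{\sigma^2\Lambda^2}\Big).
$$

### Comparison with Wishart matrices

For the LUE, $\sigma=L^{-1/2}$ and $\langle\|A\|\rangle\to2$. As $L\to\infty$, the Marčenko-Pastur law gives [1]
$$
\frac{|\mathcal Z(it)|^2}{4L^2}\to J_0^2(2t)+J_1^2(2t)\sim\frac1{\pi t}.
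$$
Letting $L\to\infty$ and then $T\to\infty$ shows that the constant $4$ in Theorem 2 cannot be increased.

The cutoff $T\sim K^2/\sigma^4$ is also correct up to powers of $\Lambda$. Take $A=G\otimes\mathbb 1$, where $G$ is $\ell\times\ell$ with independent entries of variance $1/\ell$, so that $\sigma^2=1/\ell$. The normalized mean density of $G^\dagger G$ is $\sum_{j<\ell}L_j(\ell E)^2e^{-\ell E}\le\ell$, where the $L_j$ are Laguerre polynomials. Hence $\mathcal Z(\beta)\le2\mathcal I/(\sigma^2\beta)$, and the $\beta^{-1/2}$ law ends at $\beta\sim\ell^2$.

The hypotheses cannot simply be dropped. The graded tensor product of two independent LUE systems has $\mathcal I=0$, and at large $L$ its partition function decays as $1/\beta$. Its Hermitian supercharge is also an example with two equal blocks and *real* Gaussian couplings that violates the bound.

### Earlier work

A nonzero Witten index bounds $\mathcal Z$ below by a constant [7]. Theorem 1 is a substitute when that index vanishes. The weight $(-1)^FF$ is that of Cecotti, Fendley, Intriligator and Vafa [8]. Our sum rule is a Gaussian-averaged version of the double transgression formula for holomorphic complexes [9], and for $R=1$ it is the usual loop equation.

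Hard-edge universality is known for matrices with independent entries [10]. The comparison of general Gaussian matrices with free probability [11] needs a small covariance norm, and in SYK models that norm is exponentially large. For the non-supersymmetric SYK model at fixed $q$, the free energy is known at every fixed temperature [12]. A local law controls its form factor for times up to order $\sqrt{\log N}$, in units of the inverse spectral width [13]. These results are two-sided, whereas ours are one-sided and reach much longer times.

Using analyticity to bound real-time decay from below goes back to Khalfin [14], and was applied to form factors in [15]. The Chebyshev expansion that we use is standard in quantum simulation [16]. In double-scaled SYK, the degree in the couplings appears as the chord number [17]. What is new here is a sharp bound on this degree for arbitrary covariance, combined with the index.

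### Notation

In Section 3 we rescale $Q$ so that $K=1$, and hence $\sigma\le2$. Constants $c,C$ are absolute unless indicated and may change from line to line. We write $\mathrm{Str}=\mathrm{Tr}(-1)^F$, and $\mathbb E$ for averages over auxiliary variables. The divided difference is $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

We use Gaussian concentration in the form $\langle e^{a(X-\langle X\rangle)}\rangle\le e^{a^2\ell^2/2}$, valid for real $a$ and any $\ell$-Lipschitz function $X$ of standard real Gaussians.

## 3 Form factors for Gaussian supercharges

### 3.1 A sum rule

Let $|a\rangle$ be an orthonormal eigenbasis of $D$, with eigenvalues $x_a$. Define a finite positive measure $\kappa$ on $\mathbb R^2$ by
$$
\int k\,d\kappa=\Big\langle\sum_{I,a,b}|(Q_I)_{ab}|^2\,k(x_a,x_b)\Big\rangle.
$$
This is the joint spectral function of the operators that appear in the supercharge.

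**Lemma 4.** *Let $f\ge0$ be smooth on $[0,\infty)$, with $f(0)=1$ and $f,f',f''$ bounded. Then*
$$
\mathcal I\le R\,\langle\mathrm{Tr}f(H)\rangle+\int\big|f[x^2,y^2]\big|\,d\kappa.\tag{3.1}
$$

*Proof.* Write $1-f(E)=E\,r(E)$. The supercharge commutes with $H$, and $\mathrm{Str}(YQ)=-\mathrm{Str}(QY)$. Hence
$$
\mathrm{Str}\,F\big(1-f(H)\big)=\mathrm{Str}\big([F,Q]\,Q^\dagger r(H)\big)=\sum_Iz_I\,\mathrm{Str}\big(Q_IQ^\dagger r(H)\big).
$$
Under the average, Gaussian integration by parts replaces $z_I$ by $\bar\partial_I=\partial/\partial\bar z_I$.

We first compute this derivative for $r(E)=E^n$. Since $\bar\partial_IH=\{Q,Q_I^\dagger\}$, we have $\bar\partial_IH^n=\{Q,X\}$ with $X=\sum_{j+l=n-1}H^jQ_I^\dagger H^l$. Using $QQ_I=-Q_IQ$,
$$
\mathrm{Str}\big(Q_IQ^\dagger\{Q,X\}\big)=\mathrm{Str}\big(Q_I(Q^\dagger Q+QQ^\dagger)X\big)=\mathrm{Str}(Q_IHX).
$$
Adding the term in which $\bar\partial_I$ acts on $Q^\dagger$ gives $\sum_{j+l=n}\mathrm{Str}(Q_IH^jQ_I^\dagger H^l)$. In a joint eigenbasis of $F$ and $H$, this says
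$$
\bar\partial_I\,\mathrm{Str}\big(Q_IQ^\dagger r(H)\big)=\sum_{a,b}(-1)^{F_a}|(Q_I)_{ab}|^2\,(Er)[E_a,E_b].
$$
At fixed couplings, both sides depend only on the values of $r$ and $r'$ on the spectrum. The identity therefore extends from polynomials to smooth $r$, and we obtain the exact sum rule
$$
\mathrm{Str}F=\big\langle\mathrm{Str}\,Ff(H)\big\rangle-\Big\langle\sum_{I,a,b}(-1)^{F_a}|(Q_I)_{ab}|^2f[E_a,E_b]\Big\rangle.
$$
Now take absolute values term by term. The resulting sum depends only on the spectral projections of $H$, so it can be evaluated in an eigenbasis of $D$. ∎

### 3.2 Degree in the couplings

For a matrix-valued function $X$ of the couplings, let $\|X\|_2^2=\langle\mathrm{Tr}X^\dagger X\rangle$. Let $\Pi_n$ be the orthogonal projection onto the complement of the matrix polynomials of degree less than $n$. The Hermite expansion of the Gaussian Dirichlet form gives
$$
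\mathcal E(X)\equiv\sum_I\big(\|\partial_IX\|_2^2+\|\bar\partial_IX\|_2^2\big)=\sum_{n\ge1}\|\Pi_nX\|_2^2.\tag{3.2}
$$
If $\phi$ is smooth with bounded derivative, first-order perturbation theory gives $(\partial_I\phi(D))_{ab}=\phi[x_a,x_b](Q_I)_{ab}$, and similarly for $\bar\partial_I$. Therefore
$$
\mathcal E(\phi(D))=2\int|\phi[x,y]|^2\,d\kappa.\tag{3.3}
$$
We can thus bound integrals against $\kappa$ by polynomial approximation. The next lemma says that the degree of $e^{itD}$ grows with speed essentially at most one, until $|t|\sim\sigma^{-2}$.

**Lemma 5.** *For $0<\theta\le1/2$, set $m_\theta(t)=(1+3\theta)|t|+2\theta^{-5}\sigma^2t^2$. For all real $t$ and $n\ge1$,*
$$
\|\Pi_ne^{itD}\|_2\le\frac{4\sqrt d}{\theta}\,e^{-\theta(n-m_\theta(t))}.\tag{3.4}
$$
*Consequently, if $\tau\ge0$, $\lambda\ge1$ and $n_0\ge m_\theta(\tau)+\lambda/\theta$, then*
$$
\sum_{n\ge n_0}\|\Pi_ne^{itD}\|_2^2\le C_\theta\,d\,\Big(e^{-\lambda}+(1+t^2)\mathbb 1_{|t|>\tau}\Big).\tag{3.5}
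$$

*Proof.* The Chebyshev expansion $e^{itx}=J_0(t)+2\sum_{j\ge1}i^jJ_j(t)T_j(x)$ converges for all $x$. Shifting the contour in Bessel's integral gives $|J_j(t)|\le e^{-ju+|t|\sinh u}$ for every $u\ge0$.

Write $\max(1,\|D\|)=\cosh\zeta=1+\xi$ with $\zeta\ge0$, so that $\|T_j(D)\|\le e^{j\zeta}$. Choosing $u=\theta+\zeta$, the terms with $j\ge n$ have total operator norm at most
$$
\frac{2}{1-e^{-\theta}}\,e^{-n\theta+|t|\sinh(\theta+\zeta)}.
$$
The other terms form a polynomial of degree less than $n$ in the couplings, which $\Pi_n$ annihilates.

We have $\sinh\zeta\le\sqrt{2\xi}+\xi\le\theta^2+\xi/(2\theta^2)+\xi$. Together with $\sinh\theta\le\theta+\theta^2$ and $\cosh\theta\le2$, this yields
$$
\sinh(\theta+\zeta)\le\theta+3\theta^2+2\xi/\theta^2.
$$
The norm $\|D\|$ has mean at most one and is $\sigma/\sqrt2$-Lipschitz in $(g,g')$. Hence $\langle e^{a\xi}\rangle\le2e^{a^2\sigma^2/4}$ for $a\ge0$. Taking $a=4|t|/\theta^2$ and using $2\sqrt2/(1-e^{-\theta})\le4/\theta$ proves (3.4).

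For $|t|\le\tau$, (3.5) follows by summing a geometric series. For $|t|>\tau$, use the trivial bound $\|\Pi_ne^{itD}\|_2^2\le d$ when $n\le m_{1/2}(t)$, and (3.4) with $\theta=1/2$ otherwise. Since $\sigma\le2$, the total is at most $Cd(1+t^2)$. ∎

### 3.3 The partition function at finite temperature

We now bound the integral in the sum rule by the Dirichlet forms of wave packets.

**Lemma 6.** *Let $\beta>0$, $\lambda\ge1$ and $w(E)=e^{-2\beta E}$. Then*
$$
\int\big|w[x^2,y^2]\big|\,d\kappa\le C\big(\lambda+\sqrt{\lambda\beta}+\sigma^2\lambda\beta\big)\mathcal Z(\beta)+Cd(1+\beta)e^{-\lambda/2}.
$$

*Proof.* Let $\phi_s(x)=e^{-\beta x^2/2+isx}$, where $s$ is a centered Gaussian of variance $\beta$. We claim that
$$
\big|w[x^2,y^2]\big|\le8\,\mathbb E_s|\phi_s[x,y]|^2.\tag{3.6}
$$
By symmetry we may assume $|x|\le|y|$. Then
$$
\big|w[x^2,y^2]\big|=\int_0^{2\beta}e^{-uy^2-(2\beta-u)x^2}du\le2e^{-\beta x^2}\,\frac{1-e^{-\beta y^2}}{y^2},
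$$
because the integrand is nonincreasing and so $[0,\beta]$ carries at least half of the integral.

Next put $a=e^{-\beta x^2/2}$, $a'=e^{-\beta y^2/2}$ and $\rho=e^{-\beta(x-y)^2/2}$. We have
$$
\mathbb E_s|\phi_s(x)-\phi_s(y)|^2=a^2(1-\rho^2)+(a'-a\rho)^2\ge a^2(1-\rho^2).
$$
The function $(1-e^{-\beta u})/u$ is decreasing and $(x-y)^2\le4y^2$. Hence $\mathbb E_s|\phi_s[x,y]|^2\ge e^{-\beta x^2}(1-e^{-\beta y^2})/(4y^2)$, which proves (3.6).

By (3.3), the integral in the lemma is at most $4\,\mathbb E_s\mathcal E(\phi_s(D))$. Take $\theta=1/2$, $\tau=2\sqrt{\lambda\beta}$ and $n_0=\lceil m_{1/2}(\tau)+2\lambda\rceil$. In (3.2), each term with $n<n_0$ is at most $\|\phi_s(D)\|_2^2=\mathcal Z(\beta)$.

For the remaining terms, write $\phi_s(x)=\mathbb E_{s'}e^{i(s+s')x}$, with $s'$ an independent copy of $s$. The variable $t=s+s'$ satisfies $\mathbb P(|t|>\tau)\le2e^{-\lambda}$. Jensen's inequality, (3.5) and Cauchy-Schwarz bound the average of their sum by $Cd(1+\beta)e^{-\lambda/2}$. ∎

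*Proof of Theorem 1.* Apply Lemma 4 with $f=w$, and Lemma 6 with $\lambda$ a large absolute multiple of $\Lambda$. By (2.2), the error term in Lemma 6 is then at most $\mathcal I/2$, and $R\mathcal Z(2\beta)\le2\Lambda\mathcal Z(\beta)$. Rearranging gives the theorem. ∎

To pass to real time, note that $\mathcal Z$ is analytic for $\mathrm{Re}\,\beta>0$, continuous up to the boundary, and bounded by $d$. Subharmonicity of $\log|\mathcal Z|$ gives, for real $\beta>0$,
$$
\log\mathcal Z(\beta)\le\int_0^\infty\log|\mathcal Z(it)|\,d\omega_\beta(t),\qquad d\omega_\beta=\frac2\pi\frac{\beta\,dt}{\beta^2+t^2}.\tag{3.7}
$$
The probability measure $\omega_\beta$ has mass at most $4/(\pi\lambda)$ outside $[\beta/\lambda,\lambda\beta]$, and $\int\log t\,d\omega_\beta=\log\beta$.

*Proof of Corollary 3.* For (a), take $\beta=4\Lambda T$, so that $\Lambda(\beta)\le3\Lambda$. Theorem 1 and (2.2) give
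$$
\mathcal Z(\beta)\ge\frac{c\,\mathcal I}{\Lambda\sqrt T+\sigma^2\Lambda^2T}\ge d\,e^{-C\Lambda}.
$$
Let $a$ be the maximum of $|\mathcal Z(it)|$ on $[T,16\Lambda^2T]$, and let $\omega\le1/(\pi\Lambda)$ be the mass of $\omega_\beta$ outside this interval. By (3.7), $\mathcal Z(\beta)\le a^{1-\omega}d^{\omega}$. Hence $a\ge\mathcal Z(\beta)\,(\mathcal Z(\beta)/d)^{\omega/(1-\omega)}\ge c\,\mathcal Z(\beta)$.

For (b), take $\beta=\Gamma\Lambda/E$ with $\Gamma\ge1$, so that $\Lambda(\beta)\le2\Gamma\Lambda$. Then
$$
\mathcal Z(\beta)\ge\frac{c\,\Gamma^{-2}\,\mathcal I}{\Lambda E^{-1/2}+\sigma^2\Lambda^2E^{-1}}\ge c'\,\Gamma^{-2}d\,e^{-3\Lambda}.
$$
Eigenvalues above $E$ contribute at most $de^{-\Gamma\Lambda}$. For a large absolute $\Gamma$ this is at most $\mathcal Z(\beta)/2$. ∎

### 3.4 The slope at infinite temperature

Gaussian wave packets lose a constant factor in (3.6). The resolvent loses nothing. Indeed, the functions
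$$
p(x)=\frac{\eta}{\eta+ix},\qquad h(E)=\frac{\eta^2}{E+\eta^2}
$$
satisfy
$$
|p(x)|^2=h(x^2),\qquad |p[x,y]|^2=\big|h[x^2,y^2]\big|=\frac{\eta^2}{(x^2+\eta^2)(y^2+\eta^2)}.\tag{3.8}
$$
We prove Theorem 2 by using $p$ with a cutoff that removes its tails.

*Proof of Theorem 2.* Fix $\theta\le1/10$ such that
$$
\alpha_\theta(1+4\theta)(1-\delta)<1,\qquad\text{where}\quad\alpha_\theta=\frac{1+\theta^2}{(1-2\theta)^2}.\tag{3.9}
$$
Let $\Gamma\ge2$ be a large constant, and set
$$
\lambda=\Gamma\Lambda,\quad\beta_1=\lambda T,\quad b=2\beta_1,\quad\eta^{-2}=\Gamma\lambda b,\quad\beta_2=\Gamma\eta^{-2},\quad T'=\lambda\beta_2=2\Gamma^5\Lambda^3T.
$$
Also set $s_0=\sqrt{2\lambda b}$ and $\tau=s_0+\lambda/\eta$. Below, $o(\cdot)$ refers to $\Gamma\to\infty$ at fixed $\theta$, uniformly in the model and in $T$. From $T\ge1$ and (2.2),
$$
\eta\,(\lambda+s_0+R)=o(1),\qquad d\,\eta^{-3}e^{-\lambda/4}=o(\mathcal I).\tag{3.10}
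$$
We have $\tau\le C\Gamma^{5/2}\Lambda^2\sqrt T$. Given $\Gamma$, we choose $C_\delta\ge2\Gamma^5$ so large that the hypothesis of the theorem implies $2\theta^{-5}\sigma^2\tau\le\theta$. Then
$$
m_\theta(t)\le(1+4\theta)|t|\quad\text{for }|t|\le\tau,\qquad\sigma^2\sqrt{\lambda\beta_1}\le1.\tag{3.11}
$$

Put $a=(1-\delta)\,4\mathcal I/\sqrt\pi$, so that $\mathcal I\le a\le3\mathcal I$. Suppose, for a contradiction, that $|\mathcal Z(it)|\le a/\sqrt t$ throughout $[T,T']$.

*Step 1: there are few low-energy states.* Let $\beta\in[\beta_1,\beta_2]$. In (3.7), use our supposition inside $[T,T']$ and $|\mathcal Z|\le d$ outside it. Since $\int_{T'}^\infty\log(t/T')\,d\omega_\beta\le2/(\pi\lambda)$, we find
$$
\log\frac{\sqrt\beta\,\mathcal Z(\beta)}{a}\le\frac2\lambda\Big(1+\log_+\frac{d\sqrt{T'}}{a}\Big)\le\frac{C(\Lambda+\log\lambda)}{\lambda}=o(1).\tag{3.12}
$$
Let $w(E)=e^{-bE}$ and $f=hw$. Using (3.12), and monotonicity of $\mathcal Z$ beyond $\beta_2$,
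$$
W\equiv\langle\mathrm{Tr}f(H)\rangle=\int_0^\infty\eta^2e^{-\eta^2u}\mathcal Z(b+u)\,du\le(1+o(1))\,a\big(\sqrt\pi\,\eta+\beta_2^{-1/2}\big).
$$
As $\beta_2^{-1/2}=o(\eta)$, this gives
$$
W\le(1+o(1))\sqrt\pi\,a\,\eta.\tag{3.13}
$$

*Step 2: the Dirichlet form is small.* Let $\phi(x)=e^{-bx^2/2}$ and $P=p\phi$, so that $\|P(D)\|_2^2=W$. We can write $P(x)=\mathbb E\,e^{i(s-u)x}$, where $s$ is a centered Gaussian of variance $b$ and $u$ is an independent exponential variable of rate $\eta$. The exponential law has no memory, so for every $v\ge0$,
$$
P(x)=\mathbb E\big[e^{i(s-u)x}\,\mathbb 1_{u\le v}\big]+e^{-(\eta+ix)v}P(x).\tag{3.14}
$$

Let $\mathcal B$ be the event that $|s|>s_0$ or $u>\lambda/\eta$. Its probability is at most $3e^{-\lambda}$. With $C_\theta$ as in (3.5), put
$$
\varepsilon=C_\theta\,d\,\Big(e^{-\lambda}+\mathbb E\big[(1+(s-u)^2)\mathbb 1_{\mathcal B}\big]\Big)\le C_\theta'\,d\,\eta^{-2}e^{-\lambda/2}.
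$$
By (3.10), $\lambda\varepsilon/\eta=o(\mathcal I)$. We split the sum (3.2) according to the value of
$$
v_n=\frac{n-\lambda/\theta}{1+4\theta}-s_0.
$$

- There are $o(1/\eta)$ terms with $v_n<0$, and each is at most $W$.
- There are at most $3\lambda/\eta$ terms with $0\le v_n\le\lambda/\eta$. For these, use (3.14) with $v=v_n$. Apply Jensen's inequality and (3.5) to the first summand, with threshold $v_n+s_0$. This is allowed by (3.11), and gives $\|\Pi_nP(D)\|_2\le\sqrt\varepsilon+e^{-\eta v_n}\sqrt W$.
- The terms with $v_n>\lambda/\eta$ sum to at most $\varepsilon$, by Jensen's inequality and (3.5) with threshold $\tau$.

In the middle range, $\sum_ne^{-2\eta v_n}\le1+(1+4\theta)/(2\eta)$. Minkowski's inequality and (3.13) now give
$$
\mathcal E(P(D))\le(1+4\theta)\frac{\sqrt\pi\,a}{2}+o(\mathcal I)=2(1+4\theta)(1-\delta)\,\mathcal I+o(\mathcal I).\tag{3.15}
$$

*Step 3: the cutoff costs little.* We claim that
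$$
\big|f[x^2,y^2]\big|\le\alpha_\theta|P[x,y]|^2+3\theta^{-4}b\eta^2\,\big|w[x^2,y^2]\big|.\tag{3.16}
$$
By symmetry, assume $E=x^2\le E'=y^2$. The product rule and (3.8) give
$$
|f[E,E']|=|p[x,y]|^2\Big(w(E)+(E+\eta^2)|w[E,E']|\Big),
$$
$$
P[x,y]=p[x,y]\Big(\phi(x)+i(\eta+ix)\phi[x,y]\Big).
$$
Here $|w[E,E']|\le b$ and $|\phi[x,y]|\le\sqrt b$. If $b(E+\eta^2)\le\theta^2$, the first bracket is at most $1+\theta^2$ and the second has modulus at least $1-2\theta$. The first term of (3.16) then suffices.

If instead $b(E+\eta^2)>\theta^2$, then $h(E')\le h(E)\le b\eta^2/\theta^2$. Also, $(1-e^{-u})/u\ge1/(1+u)$ gives
$$
|w[E,E']|\ge\frac{w(E)}{b^{-1}+E'}\ge\frac{\theta^2}{2}\,\frac{w(E)}{E'+\eta^2}.
$$
Since $|f[E,E']|=h(E)w(E)/(E'+\eta^2)+h(E')|w[E,E']|$, the second term of (3.16) suffices.

*Step 4: conclusion.* Lemma 6 at $\beta=\beta_1$, together with (3.10)–(3.12), gives $\int|w[x^2,y^2]|\,d\kappa\le C\sqrt\lambda\,\mathcal I$. As $b\eta^2=1/(\Gamma\lambda)$, the second term of (3.16) integrates to $o(\mathcal I)$. By (3.10) and (3.13), also $RW=o(\mathcal I)$. Lemma 4, (3.3) and (3.15) therefore give
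$$
\mathcal I\le\frac{\alpha_\theta}{2}\,\mathcal E(P(D))+o(\mathcal I)\le\big(\alpha_\theta(1+4\theta)(1-\delta)+o(1)\big)\,\mathcal I.
$$
This contradicts (3.9) once $\Gamma$ is large in terms of $\delta$. ∎

## 4 Chaos and Gaussian supercharges

We now ask how soon supersymmetric time evolution can become Haar-random. In the LUE class, consider the ensemble $U=e^{-itA^\dagger A}$ on $\mathbb C^L$. Its $k$-th frame potential is
$$
\mathcal F^{(k)}(t)=\big\langle|\mathrm{Tr}\,U^\dagger V|^{2k}\big\rangle,
$$
where $V$ is an independent copy of $U$. The Haar value is $k!$ for $k\le L$.

**Corollary 7.** *Consider any model in the LUE class. Let $K^2T\ge1$ and $\Lambda=\Lambda(T)$. There is a time $t\in[T,16\Lambda^2T]$ at which, for all $k\ge1$,*
$$
\mathcal F^{(k)}(t)\ge\Big(\frac{c\,L}{\Lambda^2K^2T+\Lambda^4\sigma^4T^2}\Big)^{2k}.
$$

*Proof.* Jensen's inequality and Cauchy-Schwarz give
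$$
\mathcal F^{(k)}\ge\big|\langle\mathrm{Tr}\,U^\dagger V\rangle\big|^{2k}=\big(\mathrm{Tr}\,\langle U\rangle^\dagger\langle U\rangle\big)^{2k}\ge\big(|\langle\mathrm{Tr}\,U\rangle|^2/L\big)^{2k}.
$$
Now use $\mathcal Z(it)=2\langle\mathrm{Tr}\,U\rangle$ and Corollary 3(a) with $\mathcal I=L$. ∎

Fix $k$ and let $L\to\infty$. The maximum of the frame potential on the window then diverges whenever
$$
1\le K^2T\ll\frac1{\log^2L}\,\min\Big(L,\ \sqrt L\,\frac{K^2}{\sigma^2}\Big).
$$
Since $\sigma\le2K$, no choice of covariance gives a lasting design before $K^2t\sim\sqrt L/\log^2L$. By comparison, the GUE slope falls below $L$ already at $t\sim L^{1/3}$ [4].

If $\sigma^2\le K^2/\sqrt L$, the obstruction lasts until $K^2t\sim L/\log^2L$. Up to logarithms, this is the inverse of the mean level spacing. The form factor then returns above $L$ in every window up to that time, which is a general version of the hidden dip of [1].

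## 5 Chaos in supersymmetric SYK

In this section $q\ge3$ is a fixed odd integer, $N$ is large, and constants may depend on $q$. We set $J_N^2=(q-1)!/N^{q-1}$.

For an even number $n$ of Majorana fermions, let $\gamma_I$, with $|I|=q$, be the Hermitian monomials normalized by $\gamma_I^2=1$. The following estimates are proved in Appendix A.

**Lemma 8.** *For real $c_I$ and independent standard Gaussians $g_I$,*
$$
\Big\|\sum_Ic_I\gamma_I\Big\|^2\le Cn^{(q-1)/2}\sum_Ic_I^2,\qquad\Big\langle\Big\|\sum_Ig_I\gamma_I\Big\|\Big\rangle\le Cn^{q/2}.
$$

### 5.1 The $\mathcal N=2$ model

The $\mathcal N=2$ SYK model [2] has $N$ complex fermions and supercharge
$$
Q=J_N\sum_{i_1<\dots<i_q}z_{i_1\dots i_q}\,\psi_{i_1}^\dagger\cdots\psi_{i_q}^\dagger.
$$
It preserves the fermion number $k$ modulo $q$. For odd $N$, we restrict to the *central sector* $k\equiv(N+q)/2\pmod q$, graded by $F=(k-k_{\min})/q$. We write
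$$
e^{S_0}=\Big(2\cos\frac{\pi}{2q}\Big)^N.
$$

The Witten index of this sector vanishes, so it protects no states. The super-Schwarzian theory predicts that the sector is gapless, with $\mathcal Z(\beta)$ of order $e^{S_0}\sqrt{N/\beta}$ when $\beta\gg N$ [5, 6].

**Theorem 9.** *For fixed odd $q\ge3$ and large odd $N$, the central sector has the following properties.*

*(a) For $1\le\beta\le e^N$,*
$$
\mathcal Z(\beta)\ge\frac{c\,e^{S_0}}{\sqrt\beta+N^{-(q-1)/2}\beta}.
$$
*In particular, $\mathcal Z(\beta)\ge c\,e^{S_0}/\sqrt\beta$ for $1\le\beta\le N^{q-1}$.*

*(b) If $q\ge5$ and $1\le T\le cN^{q-4}$, there is a time $t\in[T,CN^3T]$ with $|\mathcal Z(it)|^2\ge cNe^{2S_0}/t$.*

*(c) If $q\ge5$ and $1\le\beta=o(N^{(q-3)/2})$, then $\mathrm{Tr}\,e^{-\beta H}/\mathcal Z(\beta)\to1$ in probability. In this range (a) therefore holds for typical samples.*

*Proof.* Write $k=N/2+u$ with $u=q(j+\frac12)$. The symmetry $j\mapsto-1-j$ shows that the Witten index vanishes. We may thus shift $F$ by a constant, and
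$$
\mathcal I=\Big|\sum_j(-1)^j\,\frac uq\binom Nk\Big|.
$$
Consider $q^{-1}\sum_le^{i\pi l(u-q/2)/q}$, summed over odd $l$ with $-q<l\le q$. It equals $(-1)^j$ in the central sector and vanishes for all other $k$. Inserting it and differentiating $\sum_k\binom Nke^{i\alpha u}=(2\cos\frac\alpha2)^N$ gives
$$
\mathcal I=\frac{2N}{q^2}\bigg|\sum_{l=1,3,\dots,q-2}(-1)^{(l-1)/2}\sin\frac{\pi l}{2q}\Big(2\cos\frac{\pi l}{2q}\Big)^{N-1}\bigg|\sim\frac N{q^2}\tan\Big(\frac\pi{2q}\Big)e^{S_0}.
$$

On the full Fock space, $D$ is a real combination of degree-$q$ monomials in $2N$ Majoranas. The normalized trace of $D^2$ is $2^{-q}J_N^2(|g|^2+|g'|^2)$. The coefficient vector is therefore $2^{-q/2}J_N$ times a standard Gaussian vector in a fixed subspace. By Jensen's inequality, adding an independent Gaussian vector in the orthogonal subspace can only increase the mean norm. Lemma 8 then lets us take
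$$
K=C\sqrt N,\qquad\sigma^2\le CN^{-(q-1)/2}.\tag{5.1}
$$
Moreover $R\le N$ and $d\le2^N$, so $\Lambda\le CN$ for $\beta\le e^N$. Part (a) follows from Theorem 1, and part (b) from Theorem 2 with $\delta=1/2$.

For (c), let $Z=\mathrm{Tr}\,e^{-\beta H}$, $\rho=e^{-\beta H}/Z$ and $Y=\sqrt{\log(d/Z)}$. The entropy of $\rho$ is at most $\log d$, so $\beta\,\mathrm{Tr}\rho H\le Y^2$. Along any unit direction in $(g,g')$,
$$
|\partial(Y^2)|=2\beta\,|\mathrm{Tr}(\rho D\,\partial D)|\le\sqrt{2\beta}\,\sigma Y.
$$
Thus $Y$ is $s/\sqrt2$-Lipschitz, where $s^2=\sigma^2\beta=o(1/N)$. With $m=\langle Y\rangle$, concentration gives
$$
\mathcal Z/d=\langle e^{-Y^2}\rangle\le e^{-m^2}\langle e^{-2m(Y-m)}\rangle\le e^{-m^2(1-s^2)}.
$$
By (a), $m^2=O(N)$. Hence $\log(Z/\mathcal Z)\ge m^2-Y^2-m^2s^2$, and the right side tends to zero in probability. Since $Z/\mathcal Z$ is positive with mean one, it tends to one in probability. ∎

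Part (a) has the predicted entropy and power of $\beta$, and falls short of the prediction by a factor $\sqrt N$. It extends past the Schwarzian scale $\beta\sim N$ already for $q=3$. Part (b) also has the predicted power of $N$, and for $q\ge7$ its windows can lie entirely at $t\gg N$.

The bounds count all low-lying states, including any exact zero modes. Exact diagonalization at $q=3$ finds at most a few zero modes in this sector [2], but we do not prove that they are negligible.

### 5.2 The Majorana model with complex couplings

The model studied in [1] has $N$ Majoranas and real couplings. For even $N$, making the couplings complex gives a few-body model in the LUE class. Let $A$ be the block of $J_N\sum_Iz_I\gamma_I$ that maps even to odd fermion parity, so that $L=2^{N/2-1}$. The Hamiltonian $A^\dagger A$ has degree at most $2q$ in the fermions. A single monomial is invertible, so $\det A$ is a nonzero polynomial and almost surely there are no zero modes.

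**Theorem 10.** *For fixed odd $q\ge3$ and large even $N$, the evolution $U=e^{-itA^\dagger A}$ has the following properties.*

*(a) If $1\le T\le cN^q/\log^4N$, there is a time $t\in[T,CT\log^3N]$ with $|\langle\mathrm{Tr}\,U\rangle|^2\ge cL^2/(Nt)$.*

*(b) If $1\le T\le L$, there is a time $t\in[T,CN^2T]$ with $\mathcal F^{(k)}(t)\ge\big(cL/(N^3T^2)\big)^{2k}$ for all $k\ge1$.*

*Proof.* Applying Lemma 8 to the real and imaginary parts of the couplings gives (5.1) again. In (a), $\Lambda=O(\log N)$ and we use Theorem 2. In (b), $\Lambda=O(N)$ and we use Corollary 7. ∎

This model therefore needs a time exponential in $N$ before its frame potentials can stay bounded.

## 6 Conclusion and outlook

We have shown that the slow slope of the Wishart ensemble does not depend on unitary invariance or on having many couplings. For a complex Gaussian supercharge, a nonzero secondary index forces it as a lower bound, window by window, up to times of order $K^2/(\sigma^4\Lambda^4)$. The constant is that of the LUE. At later times a weaker bound survives, and in the LUE class it delays Haar-random behavior by a power of the Hilbert space dimension.

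Several questions remain open. Our argument does not cover the $\mathcal N=1$ SYK model with real couplings, where integration by parts produces an additional term that we cannot control. The example in Section 2 shows that a proof there must use more than Gaussianity. We also have no matching upper bounds for the SYK models, and outside the range of Theorem 9(c) our statements concern averages, which may receive contributions from rare couplings. Finally, when $\mathcal I$ and the Witten index both vanish, tensor products of Wishart systems suggest a bound of order $\beta^{-r/2}$, where $\mathrm{Tr}(-1)^FF^r$ is the first nonzero moment.

## A Norms of fermionic polynomials

We prove Lemma 8. The first estimate is a Majorana version of the bounds of Yang and Bell on fermionic reduced density matrices [18]. For the second we use the twisted boson method of Basu, Kothari and Midha [19], who treat even degree.

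**The deterministic bound.** Let $\mu_p$ be the maximum of $\|X\|^2$ over $X=\sum_{|I|=p}c_I\gamma_I$ with $\sum c_I^2=1$, so that $\mu_0=1$. Put $X_S=\sum_{I\supseteq S}c_I\gamma_I$. Factoring out the unitary $\gamma_S$ gives
$$
\sum_{|S|=r}\|X_S\|^2\le\binom pr\mu_{p-r}.
$$
For even $p$, we use $X=p^{-1}\sum_iX_{\{i\}}$ and Cauchy-Schwarz to get $\mu_p\le n\,\mu_{p-1}$. For odd $p$, disjoint monomials anticommute and drop out of $X^2$. Inclusion-exclusion on $I\cap J$ then gives
$$
X^2=\sum_{S\ne\emptyset}(-1)^{|S|+1}X_S^2,\qquad\text{so}\qquad\mu_p\le\sum_{r=1}^p\binom pr\mu_{p-r}.
$$
By induction, $\mu_p\le C_p\,n^{\lfloor p/2\rfloor}$.

**The mean norm.** Let $M=\binom nq$ and $X=\sum_Ig_I\gamma_I$. On Gaussian $L^2$ space, write $g_I=a_I+a_I^\dagger$ with canonical bosonic operators. Then $X=B+B^\dagger$, where $B=\sum_I\gamma_Ia_I$. If $\gamma_I\gamma_J=\epsilon_{IJ}\gamma_J\gamma_I$, we have
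$$
BB^\dagger=M+\sum_{I,J}\epsilon_{IJ}(\gamma_Ja_J)^\dagger(\gamma_Ia_I).
$$
For odd $q$, $\epsilon_{IJ}=-1+2\cdot\mathbb 1_{|I\cap J|\text{ odd}}$. The constant part is negative semidefinite, and each $I$ meets at most $q^2M/n$ sets $J$. Hence
$$
BB^\dagger\le M\Big(1+\frac{2q^2}{n}\sum_Ia_I^\dagger a_I\Big).
$$
On vector-valued polynomials of degree at most $n$, multiplication by $X$ therefore has norm at most $2\sqrt{M(1+2q^2)}$. Applying it $n$ times to each constant basis vector gives
$$
\langle\|X\|^{2n}\rangle\le\langle\mathrm{Tr}X^{2n}\rangle\le2^{n/2}\big(4M(1+2q^2)\big)^n.
$$
Thus $\langle\|X\|\rangle\le C\sqrt M\le Cn^{q/2}$. ∎
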